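# TIGHT PARAMETERIZED APPROXIMATION OF PARTIAL CAPACITATED VERTEX COVER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bar-Yehuda, Flysher, Mestre, and Rawitz gave 3-approximation algorithms for the partial and prize collecting versions of weighted vertex cover with soft capacities and edge demands. We determine how far this ratio can be lowered, for separable demands in simple graphs, by algorithms that compete with the best solution on at most $k$ vertices and whose running time is fixed-parameter in $k$. Assuming the Exponential Time Hypothesis (ETH), the threshold for the partial version with demands written in unary is exactly $3-\sqrt3\approx1.268$. Under the same hypothesis, the threshold for the full and prize collecting versions, with unary or binary demands, is exactly $(6+2\sqrt2)/7\approx1.261$. Partial covering is thus strictly harder than full covering in this setting. The lower bounds hold in bipartite graphs and extend to inseparable demands. The matching algorithms are deterministic.

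**Key words.** capacitated covering, partial covering, prize collecting covering, parameterized approximation, hardness of approximation

**AMS subject classifications.** 68W25, 68Q17, 68Q27

## 1. Introduction.

**1.1. The problems.** Let $G=(V,E)$ be a simple graph with $n$ vertices. Every edge $e$ has a demand $\ell(e)$, and every vertex $v$ has a capacity $c(v)$ and a weight $w(v)$. All of these are positive integers. An *assignment* $A$ gives each vertex $v$ a set $A(v)$ of incident edges. These sets are disjoint, and the edges in them are *covered*. With *separable demands*, the weight of $A$ is
$$w(A)=\sum_v\alpha(v)w(v),\qquad \alpha(v)=\lceil \ell(A(v))/c(v)\rceil .$$
With *inseparable demands*, the number of copies $\alpha(v)$ is instead the least number of bins of size $c(v)$ that hold $A(v)$. Demands are separable unless we say otherwise.

*Capacitated vertex cover* (CVC) asks for a lightest assignment that covers all edges. In the *partial* version (PCVC), the covered demand must reach a given number $L$. In the *prize collecting* version (PC-CVC), each uncovered edge $e$ adds an integer penalty $\pi(e)\ge0$ to the cost. Both versions contain CVC.

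The *support* of $A$ consists of the vertices with $A(v)\neq\emptyset$. Let $\mathrm{OPT}$ be the optimal cost, and let $\mathrm{OPT}_k$ be the least cost of a feasible assignment whose support has at most $k$ vertices. An *FPT $\rho$-approximation* runs in time $f(k)|I|^{O(1)}$ on an instance $I$ and returns a solution of cost at most $\rho\cdot\mathrm{OPT}_k$. The support of the returned solution is not restricted.

**1.2. Motivation.** Bar-Yehuda et al. [1] showed that the ratio 3 known for CVC [4] can be attained for PCVC and PC-CVC as well. Two questions arise: how much of this loss is necessary, and is partial covering really as easy as full covering?

In polynomial time, all three problems inherit the factor 2 barrier of vertex cover. This barrier holds under the Unique Games Conjecture [7], and a recent preprint [11] derives it from $\mathrm P\ne\mathrm{NP}$. It says nothing, however, about capacities or about partial coverage. It disappears once time $f(k)$ is allowed, and the difficulty added by these two features can then be measured. It is noted in [1] that exact PCVC remains W[1]-hard.

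**1.3. Related work.** Guha et al. [4] introduced CVC and obtained ratio 2 for unit demands and ratio 3 for separable demands. Guo, Niedermeier, and Wernicke [5] proved that CVC with unit demands is fixed-parameter tractable and that partial vertex cover is W[1]-hard. Tight exact running times under hard capacities appear in [8]. Marx [10] gave a parameterized approximation scheme for covering the most edges with $k$ uncapacitated vertices.

The closest work is that of Lokshtanov et al. [9], who study full coverage of multigraphs and hypergraphs of bounded rank. In their model a demand corresponds to parallel edges, which may be divided between the endpoints. They give an FPT algorithm whose weight is within $2+\varepsilon$ of the best solution with $k$ copies. For hard capacities, they prove under ETH that 2 is optimal and that some constant $c>1$ cannot be attained in the unweighted case. Their factor 2 reduction uses vertices of weight zero that may be bought only once, so it does not apply to soft capacities.

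We take three algorithmic ideas from [9]: branching to discover solution vertices, guessing their contributions approximately, and repairing a constraint with a second vertex from a class that contributes much to it. Expressing an equality by two knapsack constraints is also a known device (see, e.g., [2]).

**1.4. Our results.** Define
$$\rho_P=3-\sqrt3,\qquad \rho_C=\frac{2}{3-\sqrt2}=\frac{6+2\sqrt2}{7}.$$
Assuming ETH, for every $\varepsilon>0$ there is no FPT $(\rho_P-\varepsilon)$-approximation for PCVC, and no FPT $(\rho_C-\varepsilon)$-approximation for CVC or PC-CVC. This holds even in bipartite graphs with all numbers written in unary (Theorem 3.3).

Both bounds are tight for separable demands in simple graphs. We give an FPT $(\rho_P+\varepsilon)$-approximation for PCVC with unary demands (Theorem 5.2), and an FPT $(\rho_C+\varepsilon)$-approximation for CVC and PC-CVC with arbitrary demands (Theorem 6.2). For PCVC with unit demands in simple graphs, the ratio drops to $1+\varepsilon$.

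The unary restriction for PCVC is necessary. Consider a star whose center has weight 1 and capacity $L$, and whose leaves have weight 2. A solution of weight less than 2 exists exactly when some of the demands sum to $L$. With binary demands, every ratio below 2 is therefore NP-hard already for $k=1$.

The lower bounds also hold for inseparable demands and for unit demands in 3-uniform hypergraphs. We do not prove matching upper bounds for these two variants.

**1.5. Overview.** Section 2 states the results we rely on and fixes conventions. Section 3 proves the lower bounds. Section 4 gives the sampling lemma on which both algorithms rest. Section 5 treats PCVC, and section 6 treats PC-CVC.

## 2. Preliminaries.

**2.1. Two known theorems.** A 2-CSP instance has variables over an alphabet $\Sigma$ and $h$ constraints, each on two distinct variables. The conclusion of the next theorem is known as the Parameterized Inapproximability Hypothesis, and it is our only use of ETH.

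THEOREM 2.1 (Guruswami et al. [6]). *Assume ETH. There is $\gamma>0$ such that no algorithm with running time $f(h)|\Sigma|^{O(1)}$ distinguishes satisfiable 2-CSP instances from those in which every assignment violates at least $\gamma h$ constraints.*

THEOREM 2.2 (Rao [12]). *For every $\gamma>0$ there is $\beta<1$, independent of the alphabets, such that the $r$-fold parallel repetition of any projection game of value at most $1-\gamma/2$ has value at most $\beta^r$.*

**2.2. Guessing.** To *guess* a value is to branch on all its possibilities. A branch is abandoned when a step fails or exceeds its stated bounds, and the cheapest feasible solution over all branches is returned. We analyze the branch in which all guesses are right.

Let $1/\varepsilon$ be a sufficiently large integer. Fix a solution $A^*$ of cost $\mathrm{OPT}_k$. By trying the empty assignment and all smaller values of $k$, we may assume that its support is $\{v_1,\dots,v_k\}$. Guess a power of two $W$ with $\mathrm{OPT}_k\le W<2\,\mathrm{OPT}_k$. For each $j$, guess the *budget* $b_j$, which is the amount that $A^*$ spends on $v_j$, rounded up to a multiple of $\varepsilon W/k$. Then
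$$\sum_j b_j\le w(A^*)+\varepsilon W. \tag{2.1}$$
Spending $b_j$ on a vertex $v$ buys capacity $C_j(v)=c(v)\lfloor b_j/w(v)\rfloor$.

The algorithms work in *rounds*. They maintain a set $U$ of *known* support vertices, and $J$ denotes the set of indices of the *unknown* ones. For $u=v_j\in U$, write $b_u=b_j$ and $C_u=C_j(u)$. Let $b(U)$ and $b(J)$ be the two total budgets. A round begins by guessing and copying $A^*$ on the edges inside $U$. Let $C'_u$ be the part of $C_u$ that is then unused.

To *screen* a set of vertices, we guess whether it contains an unknown support vertex. If it does, we guess that vertex and its index, add it to $U$, and start a new round. Otherwise the vertices of the set are *barred* for the rest of the round. There are at most $k+1$ rounds, and we describe the last one.

Each round makes at most $f(k,\varepsilon)$ guesses with at most $f(k,\varepsilon)\log N$ options each. Here $N=2+\ell(E)$ in section 5 and $N=2+n$ in section 6. Since $(\log N)^t\le t^{O(t)}N$, the number of branches is within our time bounds.

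## 3. Lower bounds.

**3.1. The construction.** Start with a 2-CSP instance as in Theorem 2.1. We may assume that $h\ge2$ and that each constraint, taken alone, is satisfiable. Fix a rational $0<\delta\le1/4$, and choose a constant $t$ such that $(3/4)^t\le\delta$ and $(1-\delta+\delta\beta)^t\le\delta$.

A *class* is a $t$-tuple of constraints, so there are $K=h^t$ classes. A *label* of a class consists of one satisfying assignment for each of its $t$ constraints. With $Q=|\Sigma|^t$, a class has at most $Q^2$ labels.

We generate a random *test* in the style of Feige and Kilian [3]. Independently in each of $t$ coordinates, pick a uniform constraint, and then pick a second constraint as follows.

- With probability $\delta$, pick a uniform variable $x$ of the first constraint, and then a uniform constraint containing $x$. The coordinate is *compared at $x$*.
- Otherwise, pick the second constraint uniformly.

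The test $\omega$ records the two resulting classes $i$ and $j$, the compared coordinates, and their variables. Let $\mu(\omega)$ be its probability. For a label $s$ of $i$ or of $j$, let $\varphi_\omega(s)\in\{1,\dots,Q\}$ encode injectively the values that $s$ gives to the compared variables in the compared coordinates. A label of $i$ and a label of $j$ *pass* the test if their codes are equal.

LEMMA 3.1. *In a random test, $i$ is uniform and $\Pr[i=j]\le\delta$. Moreover:*

1. *For any sets $X,Y$ of classes, $\Pr[i\in X,\ j\in Y]\ge |X||Y|/K^2-\delta$.*
2. *If every assignment violates at least $\gamma h$ constraints, then any choice of one label per class passes with probability at most $\delta$.*

The proof is deferred to section 3.2. The CVC instance has three kinds of vertices.

1. There is a *root* of weight 3 and capacity 1.
2. Every label of every class is a vertex of weight $\lambda/K$, where $\lambda\in(0,1)$ will be chosen later. Its capacity is the total demand of its edges.
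3. For each test $\omega$ with $i\neq j$ and each sign $\sigma\in\{-1,1\}$, there is a *checker* of weight $\mu(\omega)/2$. Its edges and their demands are
$$\begin{array}{ll}
3Q^3+\sigma\varphi_\omega(s)&\text{to each label $s$ of $i$},\\
2Q-\sigma\varphi_\omega(s)&\text{to each label $s$ of $j$},\\
T=3Q^3+2Q&\text{to the root}.
\end{array}$$
Its capacity is the total demand of its edges to labels.

If the root is unused and all edges are covered, then every checker needs a copy. One copy suffices exactly when labels take at least $T$ of the checker's demand.

The PCVC instance is obtained as follows. Let $N_0$ be the total number of labels. Multiply all demands and capacities by $N_0$. Add a second root of weight 3 and capacity 1, join it to every label by an edge of demand 1, and raise each label's capacity by 1. Set $L=\ell(E)-(N_0-K)$. Every old edge must still be covered. In addition, a solution that avoids the roots must use at least $K$ labels.

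Both graphs are simple and bipartite. Let $k$ be $K$ plus the number of checkers. It is bounded by a function of $h$.

LEMMA 3.2. *Let $q_0,q_1,q_2\ge0$ sum to 1, and let $\Psi=q_0+q_0q_1+q_1^2/2$.*

1. *If $\lambda=2-\sqrt2$, then $1+\lambda(q_1+2q_2)+\Psi\ge\rho_C(1+\lambda)$.*
2. *If $\lambda=\sqrt3-1$, then $1+\lambda\max\{1,q_1+2q_2\}+\Psi\ge\rho_P(1+\lambda)$.*

This lemma is also proved in section 3.2. We first derive the theorem.

THEOREM 3.3. *Assume ETH and fix $\varepsilon>0$. Let $\rho=\rho_P$ for PCVC, and let $\rho=\rho_C$ for CVC and PC-CVC. No algorithm with running time $f(k)|I|^{O(1)}$, given $I$, $k$, and $W$, distinguishes $\mathrm{OPT}_k\le W$ from $\mathrm{OPT}>(\rho-\varepsilon)W$. This holds for simple bipartite graphs with all numbers in unary, and for both separable and inseparable demands.*

*Proof.* Suppose that the 2-CSP has a satisfying assignment. In each class, take the label that agrees with it, and give that label all its edges. Every checker is relieved of exactly $T$ (before scaling), so one copy takes its other edges. Hence $\mathrm{OPT}_k\le1+\lambda$. Only single copies are used, so this also holds for inseparable demands.

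Now suppose that every assignment violates at least $\gamma h$ constraints. Inseparability can only raise the cost, so consider a solution for separable demands. We may assume that its weight is less than 3, and then it uses no root. Let $n_i$ be the number of labels of class $i$ that it uses. Let $q_0,q_1,q_2$ be the fractions of classes with $n_i=0$, $n_i=1$, and $n_i\geq2$. The labels cost at least $\lambda(q_1+2q_2)$. In PCVC they also cost at least $\lambda$.

Consider a test with $i\neq j$, measuring demands before scaling.

- If $n_i=0$, each checker is relieved of at most $3Q\cdot Q^2<T$. Both need a second copy.
- If $n_i=1$ and $n_j=0$, each checker is relieved of at most $3Q^3+Q<T$. Both need a second copy.
- If $n_i=n_j=1$, with labels $s$ and $s'$, the relief is at most $T+\sigma(\varphi_\omega(s)-\varphi_\omega(s'))$. Unless the labels pass, one checker needs a second copy.

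Apply Lemma 3.1, choosing an arbitrary label in each class with $n_i\neq1$. The omitted tests with $i=j$ would contribute at most $2\delta$. The checkers therefore cost at least
$$1+q_0+(q_1q_0-\delta)+\tfrac12(q_1^2-2\delta)-2\delta=1+\Psi-4\delta .$$
With $\lambda$ as in Lemma 3.2, the total weight is at least $\rho(1+\lambda)-4\delta$.

Choose $\delta$ small in terms of $\varepsilon$, replace $\lambda$ by a sufficiently close rational, and scale the weights to integers. The unary instance has size $f(h)|\Sigma|^{O(t)}$, so Theorem 2.1 applies. For PC-CVC, give every edge of the CVC instance a penalty equal to the weight of the root. ∎

The same bounds hold for unit demands in 3-uniform hypergraphs. Replace each edge $uv$ by $\ell(uv)$ triples, each consisting of $u$, $v$, and a new vertex of weight 3. The proof only bounded from above the relief that a used label can provide, so dividing a demand does not help. In PCVC, every shortfall at a checker is at least $N_0$, which exceeds the number of triples that may stay uncovered.

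**3.2. Proofs of Lemmas 3.1 and 3.2.**

*Proof of Lemma 3.1.* The class $i$ is uniform by construction. In one coordinate, the two constraints coincide with probability at most $\delta+1/h\le3/4$. Hence $\Pr[i=j]\le\delta$.

In a compared coordinate, the probability of moving from constraint $e$ to constraint $e'$ is $\sum_{x\in e\cap e'}1/(2d_x)$, where $d_x$ counts the constraints containing $x$. This matrix is symmetric and stochastic. The full transition matrix of one coordinate is therefore symmetric, and it has norm at most $\delta$ on vectors orthogonal to the constants. The same is true of its $t$th tensor power. Applying this to the indicator vectors of $X$ and $Y$ gives part 1.

For part 2, consider the following projection game. One prover receives a uniform constraint and returns an assignment satisfying it. The other receives a uniform variable of that constraint and returns a value. They win if they agree. The value of this game is at most $1-\gamma/2$.

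Condition on the set of compared coordinates, say $r$ of them, and on all choices in the other coordinates. A choice of labels gives a strategy for the $r$-fold repeated game. The first prover completes its constraints to the class $i$. The second privately draws a constraint containing each of its variables and completes these to the class $j$. Each answers from the label of its class. They win exactly when the test is passed, and private randomness cannot increase the value of a game. By Theorem 2.2, the test is passed with probability at most $\mathbb E[\beta^r]=(1-\delta+\delta\beta)^t\le\delta$. ∎

*Proof of Lemma 3.2.* In both parts, the right side equals $\Lambda=1+2\lambda-\lambda^2/2$. This is $2$ in part 1 and $3\sqrt3-3$ in part 2. Fix $q_1$, and let $q_0$ range over $[0,1-q_1]$. At $q_0=0$, the left side in either part equals $\Lambda+(q_1-\lambda)^2/2$.

In part 1, the left side is affine in $q_0$. At $q_0=1-q_1$ it equals $2+q_1(\lambda-q_1/2)\ge2$.

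In part 2, the left side is affine up to the point $q_0=q_2=(1-q_1)/2$ and increasing beyond it. At that point $\Psi=1/2$, so the left side equals $3/2+\lambda=\Lambda+(1-\lambda)^2/2$. ∎

## 4. Sampling substitutes for unknown vertices.

**4.1. The sampling lemma.** In section 3, each checker depends on two classes. If a fraction $p$ of the classes get two labels and the others get one, then about $(1-p)^2/2$ of the checker weight must be paid twice. We now show that no dependence on more classes is worse, provided that $p\ge1/4$.

The setting is as follows. There are at most $k$ *classes* $j\in J$ and at most $k$ *targets* $T_u$. Each class is an explicit set of *candidates*. A candidate $s$ of class $j$ has a *site*, which is a vertex, and contributions $a_u(s)\in[0,M_{uj}]$, where the bounds $M_{uj}$ are given. Class $j$ contains an unknown *witness* $s_j^*$ with site $v_j$. Its contributions $z_{uj}=a_u(s_j^*)$ satisfy
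$$\sum_j z_{uj}\ge T_u\quad\text{for every }u. \tag{4.1}$$

Given a distribution $x_j$ on each class, we perform the following experiment. Independently for each $j$, draw $s_j$ from $x_j$, and independently *boost* the class with probability $p$. An unboosted class contributes $a_u(s_j)$ to each $u$. A boosted class contributes at least $z_{uj}+M_{uj}/4$ to each $u$, in a way that the applications will specify. Let $R_u$ be the total contribution to $u$.

LEMMA 4.1. *Let $p\ge1/4$, and let $1/\delta\ge6k$ be an integer. With $f(k,\delta)$ branches, each taking time $f(k,\delta)$ times a polynomial, one can either identify some $v_j$ with $j\in J$, or compute distributions $x_j$ with the following properties.*

1. *Each $x_j$ gives every site probability at most $\delta$.*
2. *In every outcome, $R_u\ge T_u-\frac14\max_jM_{uj}$ for all $u$.*
3. *For each $u$ there is an explicit event $\Phi_u$, determined by the choices in at most five classes, such that $R_u\ge T_u$ outside $\Phi_u$ and*
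$$\Pr[\Phi_u]\le(1-p)^2/2+5k^2\delta.$$

The following observation makes our algorithms deterministic.

OBSERVATION 1. *Let $Y\geq0$ be a random cost, and let $Z$ count certain bad events. Suppose that both are sums of explicit terms, each depending on a constant number of independent choices. If $\mathbb E[Y]\le2W$ and $\mathbb E[Z]\le\varepsilon<1/3$, then one can find in polynomial time an outcome with no bad event and with $Y\le\mathbb E[Y]+3\varepsilon W$.*

*Proof.* Apply the method of conditional expectations to $Y+3WZ$, whose mean is less than $3W$. ∎

Below, an irrational value of $p$ stands for a rational within $\varepsilon$ of it. This changes the cost by $O(\varepsilon W)$.

**4.2. Proof of Lemma 4.1.** A *question* is a function defined on one class. To *learn* it is to guess its answer on the witness and delete all candidates that answer differently. Each class has a *site question*, whose answer is the site.

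The other questions belong to targets. When discussing a target $u$, we number the classes so that $M_1\ge M_2\ge\cdots$, where $M_i=M_{ui}$, and we put $M_i=0$ for $i>|J|$. For each $m\le5$ with $M_m>0$, let $\theta_m=M_m/(4k)$. *Level $m$* of $u$ consists of the questions $\lfloor a_u(\cdot)/\theta_m\rfloor$, one for each class. The *depth* of $u$ is the largest $m\in\{0,\dots,5\}$ such that levels $1,\dots,m$ exist and have been learned completely. There are at most $6k^2$ questions in all.

Define a polytope $P$ as follows. A point of $P$ consists of a distribution $x_j$ on the remaining candidates of each class and, for each target $u$ of depth $m\in\{1,2,3,4\}$, a joint distribution on its first $m$ classes. This joint distribution must have marginals $x_1,\dots,x_m$ and be supported on tuples satisfying
$$a_u(s_1)+\dots+a_u(s_m)\ge T_u-kM_{m+1}. \tag{4.2}$$
The polytope has polynomial size. By (4.1), it contains the point concentrated on the witnesses.

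Repeat the following step $2/\delta$ times, starting with no marks. Find a point of $P$ that gives probability zero to all marked answers. Then mark every answer to an unlearned question that has probability more than $\delta/2$ at this point.

If some step is infeasible, then a witness gives a marked answer. There are at most $24k^2/\delta^2$ marks, and we guess which one it is. If it belongs to a site question, we have identified some $v_j$. Otherwise we have learned a new question, and we update $P$, erase the marks, and start again. This happens at most $6k^2$ times.

If all steps succeed, let $x$ be the average of the $2/\delta$ points. An answer to an unlearned question has probability more than $\delta/2$ in at most one of these points. Hence
$$\text{every answer to an unlearned question has probability at most }\delta\text{ under }x. \tag{4.3}$$
This gives property 1.

Fix a target $u$, and let $m$ be its depth. If $m\le4$ and $M_{m+1}>0$, then level $m+1$ has an unlearned question, say on class $i_0$. We must have $i_0\le m$. Indeed, on a later class this question has at most $4k+1<1/\delta$ possible answers, which would contradict (4.3). In particular, $m=0$ implies $M_1=0$. In that case $T_u\le0$, and there is nothing to prove.

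Let $m\ge1$. Since level $m$ is learned, every class $j$ contributes at least $z_{uj}-\theta_m$. Thus $R_u\ge T_u-M_m/4$, which gives property 2. If one of the first $m$ classes is boosted, it contributes at least $M_m/4$ more than its witness, and so $R_u\ge T_u$.

If $m=5$, let $\Phi_u$ be the event that none of the first five classes is boosted. Its probability is $(1-p)^5\le(1-p)^2/2$.

If $m\le4$, put $X=\sum_{i\le m}a_u(s_i)$. Let $\Phi_u$ be the event that none of the first $m$ classes is boosted and $X<T_u$. We claim that
$$\Pr[X\ge T_u-kM_{m+1}]\ge1/m .$$
Draw $m$ independent tuples from the joint distribution of $u$, and write their contributions as the rows of an $m\times m$ array. Every row satisfies (4.2). The $m$ cyclic diagonals partition the array, so at least one of them satisfies (4.2) as well. A diagonal takes its entries from different rows, and hence its sum is distributed as $X$. The claim follows by a union bound.

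It remains to bound the probability that $T_u-kM_{m+1}\le X<T_u$. This range is empty if $M_{m+1}=0$. Otherwise its length is $4k^2\theta_{m+1}$. Once the other samples are fixed, at most $4k^2+1$ answers to the unlearned question on class $i_0$ can place $X$ in the range. By (4.3),
$$\Pr[\Phi_u]\le(1-p)^m(1-1/m)+5k^2\delta .$$
Since $1-p\le3/4$, the first term is at most $(1-p)^2/2$ for each $m\in\{1,2,3,4\}$. ∎

## 5. Partial capacitated vertex cover.

The requirement $L$ must be met without loss, although our guesses are approximate. We lose a little coverage at inexpensive vertices and recover all of it at one of them.

**5.1. The algorithm.** Before the first round, guess all $v_j$ with $b_j>\varepsilon^2W$ and place them in $U$. By (2.1), there are at most $2/\varepsilon^2$ of them. A vertex $u\in U$ is *heavy* if $b_u>\varepsilon W$, and *light* otherwise. There are at most $2/\varepsilon$ heavy vertices. Put $\eta=1/(6k^2)$.

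In each round, divide the edges that are not inside $U$ into *groups*. For $u\in U$, the group $E_u$ consists of the edges from $u$ to $V\setminus U$ of demand at most $C_u$. The remaining edges form the group $E_0$, in which $A^*$ assigns edges only to unknown vertices. Let $B_u=A^*(u)\cap E_u$, and let $D_u$ be the part of $E_u$ that $A^*$ leaves uncovered. All subsets of maximum demand below are computed by the dynamic program for subset sum.

*Step 1: The scale of the losses.* Let $g^*$ be the maximum of $\min\{\ell(D_u),C_u\}$ over the light vertices, or 0 if there are none. Guess $g$, which is zero or a power of two, with $g\le g^*\le2g$. If $g>0$, guess a vertex $u^\circ$ that attains the maximum. Guess the *type* of each light $u$. It has type 1 if $\ell(D_u)\le2g$, and type 2 otherwise. A vertex of type 2 satisfies $C_u\le2g$.

An edge is *tiny* if it lies in the group of a light vertex and has demand at most $\eta g$. Obtain $A^\circ$ from $A^*$ by uncovering the tiny edges assigned to unknown vertices. Since $G$ is simple, each light group loses at most $k\eta g$. Let $D_u^\circ$ be the part of $E_u$ that $A^\circ$ leaves uncovered.

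*Step 2: Light vertices.* For $u$ of type 1, guess $\ell(D_u^\circ)$ rounded up to a multiple of $\eta g$. (If $g=0$, this value is 0.) Let $D'_u\subseteq E_u$ have maximum demand subject to not exceeding the guess. Then
$$\ell(D^\circ_u)\le\ell(D'_u)\le\ell(D_u)+(k+1)\eta g\le3g. \tag{5.1}$$
Set $T_u=\ell(E_u\setminus D'_u)-C'_u$.

For $u$ of type 2, let $B'_u\subseteq E_u$ have maximum demand subject to $\ell(B'_u)\le C'_u$. Then $\ell(B_u)\le\ell(B'_u)\le2g$.

Each set $D'_u$ or $B'_u$ has at most $3/\eta$ edges that are not tiny. Screen their endpoints outside $U$.

*Step 3: Candidates.* A candidate of class $j$ is a pair $s=(v,F)$. Its site $v\notin U$ is not barred, and $F\subseteq\bigcup_{u\in U}E_u$ is a set of nontiny edges at $v$ with $\ell(F)\le C_j(v)$. There are at most $2^kn$ such pairs. Let $F_0(s)$ be a set of edges of $E_0$ at $v$, of maximum demand subject to $\ell(F)+\ell(F_0(s))\le C_j(v)$. Put
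$$a_u(s)=\ell(F\cap E_u)\quad(u\in U),\qquad a_0(s)=\ell(F_0(s)).$$

The witness is $s_j^*=(v_j,A^\circ(v_j)\setminus E_0)$. Write $z_{uj}=a_u(s_j^*)$ for $u\in U\cup\{0\}$. Then $\sum_jz_{0j}$ is at least the demand that $A^*$ covers in $E_0$. For $u$ of type 1, inequality (4.1) follows from (5.1) and the identity $\ell(E_u)=\ell(B_u)+\ell(D_u^\circ)+\sum_jz_{uj}$.

For every $u\in U\cup\{0\}$ and $j\in J$, guess $M_{uj}$, which is zero or a power of $1/(1-\eta)$, such that the witness satisfies
$$(1-\eta)M_{uj}\le a_u(s)\le M_{uj}. \tag{5.2}$$
Delete the candidates that violate (5.2). Let $M_u=\max_jM_{uj}$, with $M_u=0$ if $J=\emptyset$.

*Step 4: Sampling.* Apply Lemma 4.1 to the targets of type 1, with $p=2-\sqrt3$ and $\delta=\varepsilon/(10k)^4$. To boost a class, draw a second independent sample from it. By (5.2), the two samples contribute at least $2(1-\eta)M_{uj}\ge z_{uj}+M_{uj}/4$, as required. In addition, for $u=0$ and for each heavy $u$, draw three further samples from a class that attains $M_u$ (if $J\neq\emptyset$). There are at most $8k$ samples in all.

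An ordered pair of samples $s,s'$ is *bad* if their sites are equal, or if an edge of $F_0(s)$ with demand above $M_0/(64k^2)$ joins their sites. The set $F_0(s)$ has fewer than $64k^2$ edges of such demand. By property 1 of Lemma 4.1, the expected number of bad pairs is at most $(64k^2)^2\delta\le\varepsilon$.

*Step 5: The assignment.* The site of each sample $s=(v,F)$ takes $F\cup F_0(s)$. An edge claimed twice goes to either claimant. Then each $u\in U$ takes edges from its group:

1. A vertex of type 1 takes all remaining edges of $E_u\setminus D'_u$.
2. A vertex of type 2 takes $B'_u$.
3. A heavy vertex takes a set of remaining edges of maximum demand subject to the bound $C'_u$.

Because of the screening in Step 2, no sample has taken an edge of any $D'_u$ or $B'_u$. Finally, if $g>0$, the vertex $u^\circ$ takes uncovered edges of its group one at a time, until it has gained demand at least $g$ or none remain.

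LEMMA 5.1. *If there is no bad pair, then the assignment covers at least as much demand as $A^*$.*

We prove the lemma in section 5.2, after using it to bound the ratio.

THEOREM 5.2. *For PCVC with separable demands in simple graphs, a solution of weight at most $(\rho_P+\varepsilon)\mathrm{OPT}_k$ can be computed deterministically in time $f(k,\varepsilon)\,n^{O(1/\varepsilon^2)}(|I|+\ell(E))^{O(1)}$. With unit demands, the ratio can be reduced to $1+\varepsilon$.*

*Proof.* Consider an outcome with no bad pair. A sample of class $j$ costs at most $b_j$. Before the final step, a heavy vertex or a vertex of type 2 costs at most $b_u$.

A vertex $u$ of type 1 takes demand $C'_u+T_u-R_u$ from its group, so it costs at most $b_u$ outside $\Phi_u$. Since $M_u\le C_u/(1-\eta)\le2C_u$, property 2 of Lemma 4.1 shows that it always costs at most $2b_u$.

The final step adds demand at most $g+C_{u^\circ}\le2C_{u^\circ}$, at a cost of at most $2b_{u^\circ}\le2\varepsilon W$. The further samples of Step 4 cost at most $3(2/\varepsilon+1)\varepsilon^2W$.

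Let $Y$ be the sum of all these bounds. Then
$$\mathbb E[Y]\le(1+p)\,b(J)+\Big(1+\frac{(1-p)^2}{2}\Big)b(U)+O(\varepsilon W).$$
For $p=2-\sqrt3$ we have $(1-p)^2/2=p$, so both coefficients equal $\rho_P$. By (2.1), Observation 1, and Lemma 5.1, we obtain a feasible solution of weight at most $(\rho_P+O(\varepsilon))\mathrm{OPT}_k$. Rescaling $\varepsilon$ gives the first claim.

With unit demands, $a_u(s)\in\{0,1\}$ for $u\in U$, so (5.2) forces $a_u(s)=z_{uj}$. Every target is then met without boosting. If we omit the boosts, the weight is at most $b(J)+b(U)+O(\varepsilon W)$. ∎

**5.2. Proof of Lemma 5.1.** We compare the two assignments group by group. For $u=0$ and for heavy $u$, (5.2) and the three further samples give
$$\sum_{\text{samples }s}a_u(s)\ \ge\ \sum_jz_{uj}-k\eta M_u+3(1-\eta)M_u\ \ge\ \sum_jz_{uj}+2M_u. \tag{5.3}$$

*The group $E_0$.* Each pair of samples claims at most one common edge, and its demand is at most $M_0/(64k^2)$. The total demand claimed twice is thus at most $M_0$. By (5.3), nothing is lost in this group.

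*A heavy vertex $u$.* Neither the samples nor the unknown vertices of $A^*$ take an edge of $E_u$ with demand above $M_u$. One option for $u$ is therefore to take the edges of $B_u$ with demand above $M_u$, and then to add remaining edges of demand at most $M_u$ as long as they fit. If all of them fit, then every edge of $E_u$ covered by $A^*$ is covered. Otherwise $u$ takes more than $C'_u-M_u\ge\ell(B_u)-M_u$, and (5.3) makes up the difference. The algorithm's choice is at least as good, so nothing is lost.

*A light vertex $u$, before the final step.* For type 1, the uncovered part of the group is $D'_u$. By (5.1), the loss is at most $(k+1)\eta g$. For type 2, the covered demand is at least $\ell(B_u)+(1-\eta)\sum_jz_{uj}$, and each $z_{uj}$ is at most $C_u\le2g$. The loss is thus at most $2k\eta g$ relative to $A^\circ$, and at most $3k\eta g$ relative to $A^*$.

The light groups together lose at most $3k^2\eta g=g/2$. If $g>0$, the final step either gains $g$ or covers all of $E_{u^\circ}$. In the second case, that group is ahead of $A^*$ by $\ell(D_{u^\circ})\ge g$. In both cases the loss is recovered. ∎

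## 6. Prize collecting capacitated vertex cover.

The prize collecting version offers a second solution: discard all unknown vertices and double the known ones. The second root in section 3 rules this out for PCVC, which explains the gap between the two thresholds.

**6.1. The algorithm.** With binary demands, there are too many scales to guess the bounds in (5.2). The next lemma provides another way to boost a class.

LEMMA 6.1. *Let $a(1),\dots,a(n)$ be nonnegative vectors with at most $k$ coordinates, and let $\Gamma=2^{3^k}+1$. One can compute in polynomial time a set of fewer than $\Gamma$ exceptional indices and a list of at most $\Gamma^3\ln n+1$ pairs of distinct indices, with the following property. For every nonexceptional $s$, some listed pair $y,y'$ satisfies $a(y)+a(y')\ge\frac43a(s)$ in every coordinate.*

The proof is given in section 6.2. In this section, $E_u$ denotes the set of all edges from $u\in U$ to $V\setminus U$. Put $\tau=\varepsilon W/k^2$. An edge is *costly* if $\pi(e)>\tau$, and *cheap* otherwise. The solution $A^*$ leaves at most $\kappa=k^2/\varepsilon$ costly edges uncovered.

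*Step 1: Screening.* Screen the following sets.

1. The vertices whose cheap edges have total penalty above $2k\tau$. A vertex outside the support has at most $k$ covered edges. If it belongs to this set, then its uncovered edges have total penalty above $k\tau$. The set therefore has at most $k+2k/\varepsilon$ vertices.
2. The endpoints of $\kappa+1$ costly edges disjoint from $U$, or of all such edges if there are fewer. Among any $\kappa+1$ of them, one is assigned to an unknown vertex.
3. For each $u\in U$, the other endpoints of $\kappa+k$ costly edges of $E_u$ with demand above $C_u/k$, or of all such edges if there are fewer. Since $u$ takes fewer than $k$ of these edges, among any $\kappa+k$ of them one is assigned to an unknown vertex.

If no support vertex is found, then every costly edge assigned to an unknown vertex lies in some $E_u$ and has demand at most $C_u/k$. Obtain $A^\circ$ from $A^*$ by uncovering the cheap edges assigned to unknown vertices. This adds at most $2k^2\tau=2\varepsilon W$ to the penalty. The assignment $A^\circ$ covers no edge disjoint from $U$, and neither will ours.

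*Step 2: The uncovered edges.* Let $D_u$ be the part of $E_u$ that $A^\circ$ leaves uncovered. Guess $\pi(D_u)$ rounded up to a multiple of $\varepsilon W/k$. Round the penalties down to multiples of $\varepsilon W/(kn)$. By dynamic programming, find a set $D'_u\subseteq E_u$ of maximum demand whose rounded penalty is within the guess. Then
$$\ell(D'_u)\ge\ell(D_u),\qquad \pi(D'_u)\le\pi(D_u)+2\varepsilon W/k .$$
The set $D'_u$ has $O(\kappa)$ costly edges. Screen their endpoints outside $U$, and set $T_u=\ell(E_u\setminus D'_u)-C'_u$.

*Step 3: Candidates.* For each $j\in J$, guess $U_j=\{u\in U: uv_j\in A^\circ(v_j)\}$. A candidate of class $j$ is an unbarred vertex $v\notin U$ such that

- for every $u\in U_j$, $uv$ is a costly edge of demand at most $C_u/k$; and
- these edges have total demand at most $C_j(v)$.

A candidate is its own site. Put $a_u(v)=\ell(uv)$ for $u\in U_j$, and $a_u(v)=0$ otherwise. The witness is $v_j$. Since $\ell(D'_u)\ge\ell(D_u)$,
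$$T_u\le\sum_jz_{uj}\le C_u. \tag{6.1}$$

Process the classes in turn. Apply Lemma 6.1 to the currently unbarred candidates of class $j$, and screen the exceptional ones. Guess a listed pair $y_j,y'_j$ that serves $v_j$, and screen these two vertices. The pairs of different classes are thus disjoint. Define $M_{uj}=a_u(y_j)+a_u(y'_j)$. Since $z_{uj}\le\frac34M_{uj}$, the pair contributes at least $z_{uj}+M_{uj}/4$. At the end, delete from the classes all barred candidates and all candidates with $a_u(v)>M_{uj}$ for some $u$. The witnesses remain.

*Step 4: Two solutions.* In the first solution, each $u\in U$ takes all of $E_u\setminus D'_u$.

For the second, apply Lemma 4.1 with $p=\sqrt2-1$ and $\delta=\varepsilon/(6k^2)$. Open $y_j$ and $y'_j$ if class $j$ is boosted, and open the sample $s_j$ otherwise. Each opened vertex takes its edges to $U_j$. By Step 2, none of these lies in a set $D'_u$. Each $u\in U$ then takes the rest of $E_u\setminus D'_u$.

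Return the cheaper of the two solutions.

THEOREM 6.2. *For PC-CVC, and hence for CVC, with separable demands in simple graphs, a solution of cost at most $(\rho_C+\varepsilon)\mathrm{OPT}_k$ can be computed deterministically in time $f(k,\varepsilon)|I|^{O(1)}$. The numbers may be written in binary.*

*Proof.* In both solutions, the penalty exceeds that of $A^*$ by at most $4\varepsilon W$. By (6.1), the first solution has weight at most $2b(U)$.

In the second solution, call it a bad event when two samples coincide. The expected number of bad events is at most $k^2\delta\le\varepsilon$. When none occurs, $u$ costs at most $b_u$ outside $\Phi_u$ and at most $2b_u$ inside it. Since $(1-p)^2/2=3-2\sqrt2$, Observation 1 yields an outcome of weight at most
$$\sqrt2\,b(J)+(4-2\sqrt2)\,b(U)+O(\varepsilon W).$$

Average the two bounds with coefficients $1-\rho_C/\sqrt2$ and $\rho_C/\sqrt2$. The coefficient of $b(J)$ is $\rho_C$. The coefficient of $b(U)$ is $2-(2-\sqrt2)\rho_C=\rho_C$. By (2.1), the cheaper solution costs at most $(\rho_C+O(\varepsilon))\mathrm{OPT}_k$, and we rescale $\varepsilon$.

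For CVC, give every edge a penalty larger than twice the weight of every assignment. ∎

**6.2. Proof of Lemma 6.1.** Color each pair of indices $y<y'$ by recording, for each coordinate $u$, which of three cases holds:
$$a_u(y')>\tfrac32a_u(y),\qquad a_u(y)>\tfrac32a_u(y'),\qquad\text{or neither}.$$
There are at most $3^k$ colors. Call a triple $y<s<y'$ *good* if $(y,s)$ and $(s,y')$ have the same color.

In a good triple, $a(y)+a(y')\ge\frac43a(s)$. Indeed, in a coordinate of the first or second kind, one of the two summands exceeds $\frac32a_u(s)$. In a coordinate of the third kind, both are at least $\frac23a_u(s)$.

Any $\Gamma$ indices contain a good triple. The argument is in the spirit of Seidenberg's proof of the Erdős–Szekeres theorem [13]. Within these indices, associate with each $s$ the set of colors of the pairs $(y,s)$ with $y<s$. Two indices $s<y'$ receive the same set. This set contains the color of $(s,y')$, so some pair $(y,s)$ has that color too.

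Among any $n'\ge\Gamma$ indices, a fraction of at least $1/\binom\Gamma3$ of the triples is therefore good. By averaging, some pair forms the two ends of at least
$$\frac{n'-2}{3\binom{\Gamma}{3}}\ge\frac{n'}{\Gamma^3}$$
good triples. List this pair, remove the middle indices of those triples, and repeat. After at most $\Gamma^3\ln n+1$ iterations, fewer than $\Gamma$ indices remain. We declare them exceptional. ∎
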